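# Predictable Influence Destabilizes Directed Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In directed personalized federated learning, each client pulls a shared representation from its neighbors and keeps a private head. If one representation is optimal for every client, unbalanced mixing causes no bias, so push-sum correction appears unnecessary. We show that the private heads can nevertheless make training diverge, and we determine exactly when. Consider joint local updates on a stationary ergodic network. Training converges on all smooth, strongly convex, realizable problems **if and only if no client can predict its own influence from what it has heard**. If the condition holds, the mean-square rate is that of ordinary gradient descent. If it fails, all clients diverge exponentially on some problem. For vanishing step sizes, we prove that the tolerable relative fluctuation of influence has order $\kappa^{-1/4}$, where $\kappa$ is the condition number. Finally, with alternating updates and at least two shared steps per round, every network and every fixed step size admit a divergent realizable quadratic. This includes exact averaging by a server.

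## 1 Introduction

DFedPGP, proposed by Liu et al. [1], combines private classifier heads with communication over time-varying directed graphs. Its analysis uses push-sum. Its implementation, described in Appendix B of [1], uses row-stochastic weights so that clients can choose whom to pull from. With these weights every push-sum variable stays equal to one, and the correction disappears.

The usual objection to uncorrected mixing is bias: influential clients draw the shared model toward their own minimizers. Personalization seems to answer this objection. If the heads absorb the heterogeneity, every weighting of the clients has the same minimizer. Moreover, without heads, a common minimizer guarantees convergence on every uniformly connected sequence of digraphs [6]. We therefore ask:

> When one representation fits all clients, on which networks is it safe to pull it while keeping the heads private?

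The answer depends on the *influence* $\pi_i^t$, the weight that client $i$'s current representation has in the eventual consensus. When this weight changes, mixing moves the representation but leaves the head in place. If the head's motion is correlated with these changes, it can drive the representation away from the optimum.

Our contributions are as follows.

- We give a necessary and sufficient condition for convergence under joint local updates, for any number of local steps (Theorem 1). Independent neighbor sampling satisfies it. A periodic schedule satisfies it only when its matrices share a stationary distribution.
- We show that the alternating rule of DFedPGP and FedAlt has a second instability, present on every network, once it takes two shared steps per round (Theorem 2).
- For both rules, we find the sharp order $\kappa^{-1/4}$ of the influence fluctuation that small steps can tolerate (Theorem 3).

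## 2 Related Work

**Partial Personalization.** FedPer [2] and FedRep [3] split a model into shared and private parts. Pillutla et al. [4] analyze joint (FedSim) and alternating (FedAlt) updates under a gradient-diversity assumption, and [1] treats directed graphs. Our realizability assumption is the overpersonalization assumption of Mishchenko et al. [5]. They obtain robustness to heterogeneity and delays for a server-based method that re-solves each head and takes one shared step. In our setting the heads persist between rounds.

**Row-Stochastic Networks.** Fullmer and Morse [6] prove convergence to a common fixed point of paracontractions when all coordinates are mixed. Aghajan and Touri [7] handle dependent random matrices that are column-stochastic in conditional expectation. Liang, Song and Yuan [8] remove the bias on arbitrary time-varying row-stochastic networks by changing the gossip protocol. These are sufficient conditions for models without private parts. Varying weights are also known to slow consensus [9] and to prevent linear speedup in Push-Pull [10].

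**Borrowed Tools.** Quadratic Lyapunov functions weighted by absolute probabilities come from Touri and Nedić [11], and the sufficiency half of Theorem 1 adapts that idea. Views come from the theory of anonymous networks [12]. Approximating functions of the past by stable filters and a nonlinear readout is an idea from Boyd and Chua [13]. It is classical that switching between stable systems can cause instability [14].

To our knowledge, the instability caused by private parameters and its characterization are new. The main work is the converse, which turns any predictability of influence into a convex problem on which training diverges.

## 3 Methodology

### 3.1 Problem Setup

There are $m\ge2$ clients. Client $i$ holds $w_i=(u_i,v_i)$, where $u_i\in\mathbb R^{d_0}$ is shared and $v_i\in\mathbb R^{d_i}$ is private. The goal is to minimize $\frac1m\sum_iF_i(u,v_i)$. Round $t$ uses a row-stochastic matrix $P^t$, and $P^t_{ij}>0$ means that $i$ pulls from $j$. All gradients are exact.

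### 3.2 Algorithm

From a deterministic initialization, each round has two stages.

1. **Local update.** Client $i$ maps $w_i^t$ to $w_i^{t+1/2}$ by one of two rules.
   - *Joint rule:* $K$ gradient steps of size $\eta$ on $(u_i,v_i)$. Here we write $K_u=K_v=K$ and $\eta_u=\eta_v=\eta$.
   - *Alternating rule:* $K_v\ge1$ steps of size $\eta_v$ on $v_i$, then $K_u\ge1$ steps of size $\eta_u$ on $u_i$.
2. **Pull.** Set $u_i^{t+1}=\sum_jP^t_{ij}u_j^{t+1/2}$ and $v_i^{t+1}=v_i^{t+1/2}$.

The alternating rule gives DFedPGP with row-stochastic weights. For $P^t=\frac1m\mathbf 1\mathbf 1^\top$, the two rules give FedSim and FedAlt with full participation.

## 4 Theoretical Analysis

### 4.1 Assumption

**Assumption 1 (Connectivity).** The matrices $P^t$ belong to a finite set and have positive diagonals. For some $\mathcal B$, the union of any $\mathcal B$ consecutive graphs is strongly connected.

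**Assumption 2 (Smoothness and Convexity).** Each $F_i$ is $L$-smooth and $\nu$-strongly convex for some $\nu>0$. We put $\kappa=L/\nu$.

**Assumption 3 (Realizability).** The minimizers have the form $w_i^*=(u^*,v_i^*)$, with the same $u^*$ for all clients.

An *instance* is a family $(F_i)$, in any finite dimensions, that satisfies Assumptions 2 and 3. Each client could solve an instance by training alone, so any divergence is caused by collaboration.

Assumption 1 has the following standard consequences [8, Propositions 1–2]. There are $N$ and $\gamma>0$ such that every product of $N$ consecutive matrices has all entries at least $\gamma$. Also, $P^{t+n}\cdots P^t\to\mathbf 1(\pi^t)^\top$ as $n\to\infty$, for a probability vector $\pi^t$. This defines the *influence*, and it satisfies

$$(\pi^{t+1})^\top P^t=(\pi^t)^\top,\qquad \pi_i^t\ge\gamma. \tag{1}$$

A *network* is a stationary ergodic process $(P^t)_{t\in\mathbb Z}$ that satisfies Assumption 1. A periodic schedule with a uniformly random phase is an example.

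The *depth-$k$ view* $\mathcal H^t_{i,k}$ records what client $i$ could have heard about the last $k$ rounds. The depth-$0$ view is trivial, and

$$\mathcal H^{t+1}_{i,k+1}=\Big(\text{row } i\text{ of }P^t,\ \big(\mathcal H^t_{j,k}\big)_{j:\,P^t_{ij}>0}\Big).$$

Each view takes finitely many values, and $\mathcal H^t_{i,k+1}$ determines both $\mathcal H^t_{i,k}$ and $\mathcal H^{t-1}_{i,k}$. Hence $\mathcal F_i^t=\sigma(\mathcal H^t_{i,k}:k\ge0)$ increases with $t$.

**Definition.** A network has *unpredictable influence* if, with $\bar\pi=\mathbb E\pi^t$,

$$\mathbb E[\pi_i^t\mid\mathcal F_i^t]=\bar\pi_i\quad\text{almost surely, for every } i. \tag{U}$$

### 4.2 Challenge and Proof

**Challenges of the Analysis.** (1) A prediction may be an arbitrary function of a long history, while the algorithm only performs convex gradient steps and averaging. The losses themselves must therefore compute the prediction. (2) The resulting correlation may be tiny, yet it must overcome strong convexity. (3) The exponent $1/4$ requires a Lyapunov function that combines distance and loss. Complete proofs are in Appendix A.

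**Theorem 1 (Exact Criterion).** *Fix a network and the joint rule, with $K\ge1$ and $0<\eta\le1/L$.*

*(a) If (U) holds, then for every instance and initialization,*

$$\sum_i\bar\pi_i\,\mathbb E\|w_i^t-w_i^*\|^2\le(1-\eta\nu)^{2Kt}\sum_i\bar\pi_i\|w_i^0-w_i^*\|^2. \tag{2}$$

*In particular, $w_i^t\to w_i^*$ almost surely.*

*(b) If (U) fails, there are an instance and an initialization such that, almost surely,*

$$\liminf_{t\to\infty}\tfrac1t\log\|u_i^t-u^*\|>0\quad\text{for every client } i. \tag{3}$$

**Corollary 1.** *Condition (U) holds whenever some probability vector $p$ satisfies $p^\top\mathbb E[P^t\mid P^s,\ s<t]=p^\top$. In particular, it holds for i.i.d. networks. For a periodic schedule, (U) holds if and only if one probability vector $p$ satisfies $p^\top P^t=p^\top$ for all $t$.*

**Remark 1.** Sampling in-neighbors afresh in each round need not satisfy Assumption 1. Still, (2) holds for every i.i.d. sequence with irreducible mean, with $\bar\pi$ the stationary distribution of $\mathbb EP^t$. See the proof of Corollary 1.

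**Remark 2 (A second role for push-sum).** Without heads, $\max_i\|u_i^t-u^*\|$ contracts on every network. With heads, push-sum restores stability for the joint rule.

To see this, use column-stochastic matrices and push-sum weights $\mu_i^t\le m$. Evaluate gradients at $z_i=u_i/\mu_i$, and let $\eta L\le\inf_{i,t}\mu_i^t$. In the coordinates $(\sqrt{\mu_i}\,z_i,v_i)$, a local step is gradient descent on a $1/\eta$-smooth, $\nu/m$-strongly convex function. By Jensen's inequality, mixing does not increase $\sum_i\mu_i\|z_i-u^*\|^2$. Thus

$$\sum_i\big(\mu_i\|z_i-u^*\|^2+\|v_i-v_i^*\|^2\big)$$

contracts by $(1-\eta\nu/m)^{2K}$ per round. Push-sum therefore matters even when there is no bias to remove.

For the alternating rule with several shared steps, no condition on the network can replace (U).

**Theorem 2 (Alternating Updates).** *Fix any network and the alternating rule, with $K_u\ge2$ and $0<\eta_u,\eta_v\le1/L$. There are a quadratic instance with $d_0=2$, $d_i=1$ and an initialization for which (3) holds almost surely.*

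This covers FedAlt. It also covers the push-sum form of DFedPGP on doubly stochastic networks, where $\mu_i^t=1$.

In Theorems 1 and 2, the instance is chosen after the step size. We now reverse the order. We take $K_u\eta_u=K_v\eta_v=h$, since any other fixed ratio reduces to this one by rescaling the heads.

**Theorem 3 (Small Steps).** *Fix either rule and any numbers of local steps.*

*(a) Let a matrix sequence satisfy Assumption 1, and suppose that some probability vector $\bar p$ satisfies*

$$|\pi_i^t/\bar p_i-1|\le\tfrac12\kappa^{-1/4}\quad\text{for all } i,t.$$

*Then on every instance with condition number $\kappa$, the algorithm converges geometrically for all sufficiently small $h$.*

*(b) Let $P,P'$ be irreducible row-stochastic matrices with positive diagonals and stationary distributions $p\ne p'$. There is a quadratic instance with $d_0=2$, $d_i=1$ and*

$$\kappa\le C_0\|p-p'\|_1^{-4},$$

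*where $C_0$ is an absolute constant, with the following property. For every sufficiently small $h$, switching between $P$ and $P'$ every $\lceil1/h\rceil$ rounds makes the iterates diverge exponentially from Lebesgue-almost every initialization.*

**Remark 3.** The exponent in (a) is optimal. Take $m=2$, $p=\frac12(1+\Delta,1-\Delta)$, $p'=\frac12(1-\Delta,1+\Delta)$, $P=\mathbf 1p^\top$ and $P'=\mathbf 1p'^\top$. Then $\pi^t\in\{p,p'\}$, so the relative fluctuation is $\Delta$, and (b) gives divergence with $\kappa=O(\Delta^{-4})$. By (a), either matrix in (b) gives convergence when used alone.

**Remark 4.** The convergence theorem of [1] assumes globally bounded gradient diversity, which our divergent instances do not have. Our results show that strong convexity and realizability cannot take the place of that assumption under row-stochastic mixing.

## 5 A Worked Example

We report no experiments, but the effect can be checked by hand. Let $u=(x,y)$, give only client 1 a head, and set

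$$F_1=\tfrac12(x-y)^2+\tfrac12(v-5x+4y)^2,\qquad F_2=\tfrac12y^2.$$

Both losses are convex, and the origin is their only common minimizer. Use the joint rule with $K=1$ and any $0<\eta\le1/44$. In graph A, client 2 averages equally with client 1, and client 1 pulls from nobody. Graph B reverses the roles.

During a long run of A, client 1 tends to its orthogonal projection $(c,c,c)$ on the zero set of $F_1$. Client 2's first coordinate also tends to $c$.

During a subsequent long run of B, client 2 tends to $(c,0)$. Client 1's update is a contraction, and its limit satisfies

$$v=5x-4y,\qquad x+y=c,\qquad x-y=\frac{c}{1+2\eta}.$$

The next run of A replaces $c$ by

$$\frac{x+y+v}{3}=\frac{2+\eta}{1+2\eta}\,c .$$

By continuity of eigenvalues, sufficiently long finite runs give a period map with spectral radius above $1.9$. A small ridge term makes both losses strongly convex and preserves this bound.

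## 6 Conclusion

Private heads make the timing of directed communication matter, even when all clients agree on the best representation. For joint updates, unpredictable influence is exactly the condition for convergence on all instances. For small steps, the tolerable fluctuation of influence has order $\kappa^{-1/4}$.

**Future Works.** We have not classified the alternating rule with $K_u=1$ at a fixed step size. Our proof of Theorem 1(b) gives no useful bound on the dimension or condition number. It also remains to measure how strongly these effects appear in neural network training.

## Appendix A. Proof of Theoretical Analysis

### A.1 Preliminary Lemmas

For Lemmas 1–2 and Theorems 1(b) and 2, rescale the losses and step sizes so that $L=1$. An *auxiliary problem* consists of losses

$$f_j(s)=\tfrac12s^\top D_js+g_j(s),$$

where $s$ contains both shared and private coordinates. The matrix $D_j$ is diagonal with entries in $[\frac13,\frac23]$. The function $g_j$ is smooth, and the absolute row sums of $\nabla^2g_j$ have supremum less than $\frac14$.

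We call the problem *bounded* if all $g_j$ and $\nabla g_j$ are bounded, and *quadratic* if all $g_j$ are polynomials of degree at most two. It need not be realizable.

We have $\frac1{12}I\preceq\nabla^2f_j\preceq\frac{11}{12}I$. After a step of size $\eta\le1$, each updated coordinate is a $(1-\eta/12)$-Lipschitz function of the old state in the maximum norm. Mixing is nonexpansive in that norm. Under either rule, a round is therefore a contraction, with a factor $q<1$ that depends only on the step sizes.

Consequently there is a unique bounded two-sided trajectory $(s^t)_{t\in\mathbb Z}$, which we call the *steady state*. It is uniformly bounded and is a stationary function of the network. Summing a geometric series gives the following principle.

**(P)** A bounded two-sided sequence that obeys the round recursion up to errors $\zeta$ stays within $O(\zeta)$ of $s^t$. If the sequence instead starts from $0$ at time $0$, the bound is $O(\zeta+q^t)$.

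**Lemma 1 (Heads can compute any function of the view).** *Consider the joint rule. For every client $i$, depth $k$, function $\psi$ and $\zeta>0$, there are a bounded auxiliary problem and a vector $e$, supported on the private coordinates of $i$, such that*

$$|\langle e,s_i^{t+1}\rangle-\psi(\mathcal H_{i,k}^t)|\le\zeta$$

*for all $t$ and all realizations of the network.*

*Proof. Step 1: sending a function of the state.* Let $f$ be a bounded auxiliary problem with steady state $s^t$. A *channel* consists of a client $j$, a bounded continuous function $H$ of its state, and a type. For the shared type put $Q^t=P^t$, and for the private type put $Q^t=I$.

We claim that adding coordinates of that type gives a bounded auxiliary problem with the following property. For every $i$, a fixed linear form in client $i$'s new steady-state coordinates at time $t+1$ approximates $Q^t_{ij}H(s_j^t)$ uniformly, to any prescribed accuracy.

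Put $\rho=1-\eta\lambda$ for $\lambda\in[\frac13,\frac23]$. The sequences $(\rho^{Kr})_{r\ge0}$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating all of them defines a power series that vanishes on an interval, so it is zero. Choose finitely many $\lambda_a$ and $c_a$ that make

$$\sum_{r\ge0}\Big|\sum_ac_a\rho_a^{Kr}-\mathbf 1_{r=0}\Big| \tag{4}$$

as small as required.

The map $G=\mathrm{id}-\eta\nabla f_j$ is a homeomorphism, because $\eta\nabla f_j$ is a strict contraction. Thus $U\varphi=\varphi\circ G$ is an invertible isometry of the bounded continuous functions. Since $\rho_a<1$, the operator $U^K-\rho_a^K$ is invertible, and $H_a=(U-\rho_a)(U^K-\rho_a^K)^{-1}H$ solves

$$\sum_{n=0}^{K-1}\rho_a^{K-1-n}H_a\circ G^n=H. \tag{5}$$

Replace $H_a$ by a smooth compactly supported function that approximates it on a ball containing all local iterates of the steady state. The left side of (5) becomes a function $\tilde H_a$, as close to $H$ at the points $s_j^t$ as we wish.

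Give every client new coordinates $y_a$ with losses $\frac12\lambda_ay_a^2$. Add $-\alpha\sum_a\chi(y_a)H_a(s)$ to the loss of client $j$, where $\chi$ is smooth, compactly supported, and equal to the identity near $0$. For small $\alpha>0$, this is again a bounded auxiliary problem. Define

$$Y_{a,i}^{t+1}=\sum_{r\ge0}\rho_a^{Kr}\,(Q^t\cdots Q^{t-r})_{ij}\,\tilde H_a(s_j^{t-r}).$$

The sequence $(s^t,\eta\alpha Y^t)$ obeys the new recursion up to $O(\alpha^2)$. The only omitted term is the force $\alpha\sum_ay_a\nabla H_a$ on the old coordinates. By (P), the new steady state satisfies $y_a/(\eta\alpha)=Y_a+O(\alpha)$.

By (4), the linear form $\sum_ac_ay_a/(\eta\alpha)$ proves the claim. Since $\alpha$ is chosen last, finitely many channels can be added at once.

*Step 2: induction on depth.* Say that a problem *reads depth $k$* if, for each $j$, every function of $\mathcal H_{j,k}^t$ equals a bounded continuous function of $s_j^t$. The problem $f_j=\frac14\|s\|^2$ reads depth $0$.

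Suppose a problem reads depth $k$. Let $\psi_j$ label the depth-$k$ views of $j$ by distinct real numbers. For each $j$, add two shared channels, one with $H=1$ and one with $H(s_j^t)=\psi_j(\mathcal H_{j,k}^t)$. A linear function of client $i$'s new state at time $t+1$ then approximates

$$\big(P^t_{ij},\ P^t_{ij}\,\psi_j(\mathcal H^t_{j,k})\big)_{j\le m}.$$

This vector determines $\mathcal H^{t+1}_{i,k+1}$ and takes finitely many values. Make the error less than a third of the smallest distance between these values. Bump functions then recover the vector exactly, so the new problem reads depth $k+1$.

Finally, take a problem that reads the given depth $k$, and add a private channel at $i$ with $H(s_i^t)=\psi(\mathcal H^t_{i,k})$. ∎

**Lemma 2 (From correlation to divergence).** *Fix either rule, a bounded or quadratic auxiliary problem, a client $i$, and a vector $e$ supported on its private coordinates. Let*

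$$\phi^t=\eta_u\sum_{s}\langle e,\nabla f_i(s)\rangle,$$

*where $s$ runs over the $K_u$ steady-state points at which $i$ evaluates its shared gradient in round $t$.*

*If $\mathbb E[\pi_i^t\phi^t]\ne0$, then some instance with one more shared coordinate satisfies (3) almost surely from some initialization. The instance is quadratic if the auxiliary problem is.*

*Proof.* Changing the sign of $e$ if necessary, assume $c=\mathbb E[\pi_i^t\phi^t]>0$. By contraction, some $R$ bounds the steady state and every trajectory of $f$ that starts at $0$ and has errors at most $1$ per step. We choose $R$ to bound their local iterates too.

*Step 1: the instance.* In the bounded case, multiply $g_j$ by a smooth cutoff $\varphi(s/R')$, where $0\le\varphi\le1$ and $\varphi=1$ near $0$. This increases the Hessian bound by $O(1/R')$. For large $R'$ we obtain an auxiliary problem with compactly supported $g_j$, unchanged on the ball of radius $R+1$. Define

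$$\hat f_j(\xi,s)=\tfrac12s^\top D_js+\xi^2g_j(s/\xi)+\tfrac M2\xi^2 .$$

In the bounded case, set the middle term to $0$ for $\xi\le0$. In the quadratic case, it is a quadratic form.

In both cases, $\hat f_j$ is positively homogeneous of degree two and smooth away from the origin. It is therefore $C^1$, has zero gradient at the origin, and has bounded Hessian elsewhere. The $s$-block of this Hessian lies between $\frac1{12}I$ and $\frac{11}{12}I$. By the Schur complement criterion, a large fixed $M$ makes every $\hat f_j$ strongly convex.

Put $e_i=e$ and $e_j=0$ for $j\ne i$. With a new shared coordinate $x$ and a small $\theta>0$, let

$$F_j(x,s)=\hat f_j(\theta^2x,\ s-\theta xe_j).$$

The change of variables is invertible, so $F_j$ is strongly convex with minimizer $0$. Its Hessian is at most $(\frac{11}{12}+O(\theta))I$. Thus $(F_j)$ is an instance for small $\theta$. Initialize client $j$ at $(x,s)=(1,\theta e_j)$.

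*Step 2: normalized dynamics.* Implied constants below do not depend on $\theta$, $t$ or the realization. For a client in state $(x,s)$ with $x>0$, put

$$z=\frac{s-\theta xe_j}{\theta^2x}.$$

Initially $z=0$. By homogeneity, a local step that updates the shared part gives

$$x^+/x=1+\theta^3\eta_u\langle e_j,\nabla f_j(z)\rangle-\theta^4\eta_u\,\partial_\xi\hat f_j(1,z). \tag{6}$$

A purely private step gives $x^+=x$. If $G$ denotes the corresponding step for $f_j$, then in both cases

$$z^+=\frac{x}{x^+}\Big[G(z)-\theta^{-1}\Big(\frac{x^+}{x}-1\Big)e_j\Big]. \tag{7}$$

We show by induction on the steps that $x_j>0$ and $\|z_j\|_\infty\le R$ always. As long as this holds, (6) gives $x^+/x=1+O(\theta^3)$. Then (7) gives $z^+=G(z)+O(\theta^2)$.

Next let $d^t=\max_jx_j^t/\min_jx_j^t-1$. A product of $N$ mixing matrices shrinks the range of a vector by the factor $1-\gamma$ and does not decrease its minimum. By positivity, the intervening local steps change each entry of the result by a factor $1+O(\theta^3)$. Hence

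$$1+d^{t+N}\le(1+O(\theta^3))\big(1+(1-\gamma)d^t\big).$$

At intermediate steps the same bound holds without the factor $1-\gamma$. Since $d^0=0$, all ratios $x_l/x_j$ are $1+O(\theta^3)$.

At a pull, the shared coordinates of $z_j$ become those of $\sum_lP^t_{jl}(x_l/x_j^+)z_l$. The private coordinates obey (7) with $G=\mathrm{id}$. So $z$ also follows the pull up to $O(\theta^2)$. For small $\theta$, all errors are at most $1$, and the choice of $R$ closes the induction.

By (P), $z$ is within $O(\theta^2+q^t)$ of the steady state throughout round $t$.

*Step 3: growth.* Let $\bar x^t=\sum_j\pi_j^tx_j^t$. By (1), $\bar x^{t+1}=\sum_j\pi_j^tx_j^{t+1/2}$. Then (6) gives

$$\bar x^{t+1}/\bar x^t=1+\theta^3\pi_i^t\phi^t+O(\theta^4+\theta^3q^t).$$

By Birkhoff's ergodic theorem, almost surely

$$\liminf_{t\to\infty}\tfrac1t\log\bar x^t\ge c\,\theta^3-O(\theta^4).$$

This is positive for small $\theta$. Since $x_j^t/\bar x^t=1+O(\theta^3)$ for every $j$, (3) follows. ∎

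For the next lemma, translate the minimizers of an instance to $0$. Write $\|\mathbf w\|=\max_i\max(\|u_i\|,\|v_i\|)$ and $\bar u^t=\sum_i\pi_i^tu_i^t$. Consider the flow

$$\dot u=-\sum_ip_i(\tau)\nabla_uF_i(u,v_i),\qquad \dot v_i=-\nabla_vF_i(u,v_i). \tag{8}$$

**Lemma 3 (Small-step limit).** *Fix $\tau_0$ and either rule. Start (8) at $(\bar u^0,(v_i^0)_i)$, with $p(\tau)=\pi^{\lfloor\tau/h\rfloor}$. For small $h$ and $th\le\tau_0$,*

$$\|u_i^t-u(th)\|+\|v_i^t-v_i(th)\|\le C(h+q_0^t)\|\mathbf w^0\|,$$

*where $q_0=(1-\gamma)^{1/N}$ and $C$ depends only on $m,N,\gamma,L,\tau_0$.*

*Proof.* Under either rule, $w_i^{t+1/2}=w_i^t-h\nabla F_i(w_i^t)+O(h^2)\|\mathbf w^t\|$. Mixing is nonexpansive, so $\|\mathbf w^t\|=O(\|\mathbf w^0\|)$ for $th\le\tau_0$.

Every $N$ rounds, the diameter of $\{u_i^t\}_i$ shrinks by the factor $1-\gamma$, up to an error $O(h)\|\mathbf w^0\|$. The diameter is therefore $O(h+q_0^t)\|\mathbf w^0\|$.

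By (1), $\bar u^{t+1}=\sum_i\pi_i^tu_i^{t+1/2}$. Thus $(\bar u^t,(v_i^t)_i)$ follows Euler's scheme for (8), with errors $O(h^2+hq_0^t)\|\mathbf w^0\|$. These errors sum to $O(h)\|\mathbf w^0\|$, and Gronwall's inequality completes the proof. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**Sufficiency.** Translate the minimizers to $0$. By induction, $w_i^t$ and $w_i^{t+1/2}$ are functions of $\mathcal H^t_{i,t}$. Using (U), then Jensen's inequality with (1), and then (U) again,

$$\begin{aligned}
\sum_i\bar\pi_i\mathbb E\|u_i^{t+1}\|^2&=\mathbb E\sum_i\pi_i^{t+1}\|u_i^{t+1}\|^2\\
&\le\mathbb E\sum_j\pi_j^t\|u_j^{t+1/2}\|^2=\sum_j\bar\pi_j\mathbb E\|u_j^{t+1/2}\|^2 .
\end{aligned} \tag{9}$$

Add $\sum_i\bar\pi_i\mathbb E\|v_i^{t+1}\|^2$ to both sides and use $\|w_i^{t+1/2}\|\le(1-\eta\nu)^K\|w_i^t\|$. This proves (2). The bound is summable in $t$, which gives almost sure convergence.

**Necessity.** Suppose (U) fails at client $i$. We claim that for some $k$ and $\psi$,

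$$\mathbb E\big[(\pi_i^{t+1}-\pi_i^t)\,\psi(\mathcal H^t_{i,k})\big]\ne0. \tag{10}$$

Otherwise $\mathbb E[\pi_i^{t+1}-\pi_i^t\mid\mathcal F_i^t]=0$, so $M^t=\mathbb E[\pi_i^t\mid\mathcal F_i^t]$ is a bounded stationary martingale. Then

$$\mathbb E(M^{t+1}-M^t)^2=\mathbb E(M^{t+1})^2-\mathbb E(M^t)^2=0.$$

Thus $M^t$ is shift-invariant, and hence constant by ergodicity. This contradicts the failure of (U).

Apply Lemma 1 to $\psi$, and put $a^t=\langle e,s_i^t\rangle$. The joint rule updates the head at the same points as the shared part, so the quantity in Lemma 2 is $\phi^t=a^t-a^{t+1}$. By stationarity,

$$\mathbb E[\pi_i^t\phi^t]=\mathbb E\big[(\pi_i^{t+1}-\pi_i^t)\,a^{t+1}\big].$$

This is within $\zeta$ of the expectation in (10), so it is nonzero for small $\zeta$. Lemma 2 proves (b). ∎

**Proof of Corollary 1.** Under the stated hypothesis, repeated conditioning gives

$$\mathbb E[p^\top P^{t+n}\cdots P^t\mid P^s,\ s<t]=p^\top.$$

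Letting $n\to\infty$ yields $\mathbb E[\pi^t\mid P^s,\ s<t]=p$, which implies (U). For i.i.d. matrices, take $p$ stationary for $\mathbb EP^t$.

In the i.i.d. case, the inequality between the two ends of (9) also follows directly from Jensen's inequality and the independence of $P^t$ from $u^{t+1/2}$. This proves Remark 1.

Products of $N$ consecutive matrices are positive, so $\mathcal H^{t}_{i,k+N}$ determines $\mathcal H^{t-N}_{j,k}$ for every $j$. For a periodic schedule, $\mathcal F_i^t$ therefore determines a full period, and hence $\pi^t$. Condition (U) then says that $\pi^t=\bar\pi$ for all $t$. By (1), every matrix fixes $\bar\pi$. The converse is a case of the first assertion. ∎

### A.3 Proof of Theorem 2

Use a shared scalar $y$, a private scalar $v$, and the quadratic auxiliary problem

$$f_1=\tfrac14(y-1)^2+\tfrac\lambda2v^2-\alpha yv,\qquad f_j=\tfrac14y^2+\tfrac\lambda2v^2\quad(j\ne1).$$

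Let $y^t$ be the steady state for $\alpha=0$. With $\omega=1-(1-\eta_u/2)^{K_u}\in(0,1)$, its local update is

$$y_1^{t+1/2}=y_1^t+\omega(1-y_1^t),\qquad y_j^{t+1/2}=(1-\omega)y_j^t\quad(j\ne1).$$

Connectivity gives $y_j^t>0$ for all $j$. The process $\sum_j\pi_j^ty_j^t$ is stationary, so its increment has mean zero. By (1), this says

$$A:=\mathbb E[\pi_1^t(1-y_1^t)]=\sum_{j\ne1}\mathbb E[\pi_j^ty_j^t]>0.$$

Put $\rho=(1-\eta_v\lambda)^{K_v}$. For small $\alpha$, (P) shows that the shared steady state is $y^t+O(\alpha^2)$ and that

$$\lambda v_1^{t+1}=\alpha(1-\rho)\sum_{n\ge0}\rho^ny_1^{t-n}+O(\alpha^2).$$

After $k$ shared steps, client 1's shared coordinate is $y_1^t+c_k(1-y_1^t)+O(\alpha^2)$, where $c_k=1-(1-\eta_u/2)^k$.

Take $i=1$, and let $e$ be the private unit vector. Since $\partial_vf_1=\lambda v-\alpha y$,

$$\lim_{\alpha\to0}\frac{\mathbb E[\pi_1^t\phi^t]}{\eta_u\alpha}
=K_u\,\mathbb E\Big[\pi_1^t\Big((1-\rho)\sum_{n\ge0}\rho^ny_1^{t-n}-y_1^t\Big)\Big]-A\sum_{k=0}^{K_u-1}c_k .$$

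The right side is analytic in $|\rho|<1$. At $\rho=0$ it equals $-A\sum_kc_k$, which is negative because $K_u\ge2$. It therefore cannot vanish on the whole interval of values of $\rho$ given by $\lambda\in[\frac13,\frac23]$. Choose a $\lambda$ where it is nonzero, then a small $\alpha>0$, and apply Lemma 2. ∎

### A.4 Proof of Theorem 3

**Stability.** Normalize $w_i^*=0$ and $F_i(0)=0$. In (8), write $p_i(\tau)=(1+\delta_i)\bar p_i$, where $|\delta_i|\le\Delta=\frac12\kappa^{-1/4}$. Put $w_i=(u,v_i)$ and $E_i=\langle\nabla F_i(w_i),w_i\rangle$. By strong convexity and [15, Theorem 2.1.12],

$$E_i\ge\nu\|w_i\|^2,\qquad(\nu+L)E_i\ge\nu L\|w_i\|^2+\|\nabla F_i\|^2. \tag{11}$$

Along the flow,

$$\frac{d}{d\tau}\sum_i\frac{\bar p_i}2\|w_i\|^2=\sum_i\bar p_i\big[-(1+\delta_i)E_i+\delta_i\langle\nabla_vF_i,v_i\rangle\big].$$

Let $g=\sum_i\bar p_i\nabla_uF_i$ and $d=\sum_i\bar p_i\delta_i\nabla_uF_i$, so that $\dot u=-(g+d)$. Since $-\langle g,g+d\rangle\le\frac14\|d\|^2$,

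$$\frac{d}{d\tau}\sum_i\bar p_iF_i\le\sum_i\bar p_i\Big[\frac{\Delta^2}4\|\nabla_uF_i\|^2-\|\nabla_vF_i\|^2\Big].$$

Define $\Phi=\sum_i\bar p_i\big(\frac12\|w_i\|^2+F_i/\sqrt{\nu L}\big)$. Young's inequality gives

$$\Delta\|\nabla_vF_i\|\,\|v_i\|-\frac{\|\nabla_vF_i\|^2}{\sqrt{\nu L}}\le\frac{\Delta^2\sqrt{\nu L}}{4}\|v_i\|^2 .$$

Combining these bounds with (11),

$$\dot\Phi\le-\Big[1-\Delta-\frac{\Delta^2}4\big(\kappa^{1/2}+\kappa^{-1/2}\big)\Big]\sum_i\bar p_iE_i
\le-\frac{3\nu}8\sum_i\bar p_i\|w_i\|^2 .$$

Since $\Phi\le\frac12(1+\sqrt\kappa)\sum_i\bar p_i\|w_i\|^2$ and $\bar p_i\ge\gamma/2$, the flow decays exponentially, uniformly over the admissible $p(\cdot)$.

Choose $\tau_0$ so that the flow has reduced the norm by a factor of $4$ at all times after $\tau_0-1$. For small $h$, Lemma 3 shows that every block of $\lfloor\tau_0/h\rfloor$ rounds halves $\|\mathbf w\|$. This proves (a).

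**The Unstable Instance.** Let $S=\{i:p_i>p_i'\}$, and put

$$b_i=\mathbf 1_{i\in S}-\tfrac12\sum_{j\in S}(p_j+p_j'),\qquad\beta=\tfrac14\|p-p'\|_1.$$

Then $|b_i|\le1$, $p^\top b=\beta$ and $p'^\top b=-\beta$. For $\theta\in(0,1]$ and $\varepsilon=\theta^2\beta^2$, let $u=(x,y)$ and

$$F_i=\tfrac12(y-\varepsilon b_ix)^2+\tfrac12(v_i-y+\theta b_ix)^2+\tfrac12\varepsilon^2x^2 .$$

The Hessian has trace at most $6$. Solving for $(x,y,v_i)$ in terms of the three residuals gives $\|w_i\|^2\le18\varepsilon^{-2}F_i$. Hence $\kappa\le54\,\theta^{-4}\beta^{-4}$. We will choose $\theta$ to be an absolute constant.

**Instability of the Flow.** Let $p(\tau)$ have period $2$, equal to $p$ on $[0,1)$ and $p'$ on $[1,2)$. Let $\sigma(\tau)$ be $+1$ and $-1$ on these intervals, and put $B(\tau)=\sum_ip_i(\tau)b_i^2\in[0,1]$. Substitute

$$y=\varepsilon\beta Y,\qquad v_i=-\theta b_ix+\varepsilon\beta(W+\beta b_iZ).$$

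This gives a solution of (8) whenever

$$\begin{aligned}
\dot x&=\theta^3\beta^4J, &\dot Z&=-Z+\theta^2J,\\
\dot W&=Y-W, &\dot Y&=-2Y+W+\sigma x+\beta^2\sigma Z,
\end{aligned} \tag{12}$$

where

$$J=\sigma(Y-W)-BZ+\theta\big(\beta^2\sigma Y-(1+B)x\big).$$

At $\theta=0$, the period map of (12) has eigenvalues $1$, $e^{-2}$ and $e^{-3\pm\sqrt5}$. The simple eigenvalue $1$ belongs to the periodic solution with $x=1$, $Z=0$ and

$$\ddot W+3\dot W+W=\sigma.$$

Multiplying by $\dot W$ and integrating over a period gives

$$\int_0^2J=\int_0^2\sigma\dot W=3\int_0^2\dot W^2>0 .$$

This value does not depend on $\beta$ or $B$.

The period map is continuous in $\theta$, $\beta$ and the two values of $B$, and these parameters range over a compact set. There is therefore an absolute $\theta>0$ for which the simple real eigenvalue persists and its solution, normalized by $x(0)=1$, still has $\int_0^2J>0$. By (12), the eigenvalue is

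$$\Lambda=x(2)=1+\theta^3\beta^4\int_0^2J>1.$$

It is also an eigenvalue of the period map of (8).

**Returning to the Algorithm.** Let $n=\lceil1/h\rceil$. The switching sequence satisfies Assumption 1 with constants independent of $h$. By (1),

$$(\pi^t)^\top=(\pi^n)^\top P^{\,n-t}\quad(0\le t\le n),\qquad
(\pi^t)^\top=(\pi^{2n})^\top (P')^{2n-t}\quad(n\le t\le2n),$$

where the exponents on $P$ and $P'$ are matrix powers. Hence, as $h\to0$, we have $\pi^0\to p$ and $\pi^{\lfloor\tau/h\rfloor}\to p(\tau)$ in $L^1[0,2]$.

By Lemma 3, the matrix of $2n$ rounds converges to the following map: average the shared parts with weights $p$, apply the period map of (8), and copy the resulting shared part to every client. This limit has the eigenvalue $\Lambda>1$.

For all small $h$, the matrix of $2n$ rounds therefore has spectral radius greater than one. Every initialization outside a proper linear subspace then diverges exponentially, which proves (b). ∎
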